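\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\marg}{\operatorname{marg}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Value of Differentiation for Support Vector Machine Classification of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curves are often differentiated before they are given to a Support Vector Machine (SVM) with a Gaussian kernel. Consistent classifiers can be obtained with or without this step, so consistency does not tell what it brings. We determine the worst case gain for curves in a Sobolev ball of order $s$ and a derivative of order $m<s$. Classes separated with margin $\gamma$ by the derivative based Gaussian kernel are separated with margin at least $\gamma^{\kappa+o(1)}$ by the plain Gaussian kernel, where $\kappa=(s+\frac14)/(s-m)$. This exponent is optimal. The extra quarter does not occur for linear or polynomial kernels. We then obtain the exact exponents of the sample sizes needed by the two machines. The class of problems for which the derivative based SVM needs $N$ examples costs the plain SVM
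\[
N^{1+\frac{2s+2m+1}{4(2s+1)(s-m)}+o(1)}
\]
examples. The upper bound allows noisy labels. The lower bound concerns the misclassification error, and holds even if the kernel width and the regularization parameter are chosen with hindsight.

\medskip\noindent
\emph{Key words:} Functional Data Analysis, Support Vector Machine, Derivatives, Margin, Sample complexity
\end{abstract}

\section{Introduction}

Spectra, growth records and many other observations are smooth functions, and the information that separates their classes often lies in their shape. Working on derivatives is therefore a standard tool of Functional Data Analysis \cite{RS}. Rossi and Villa \cite{RV} brought this tool to Support Vector Machines (SVMs) by composing a usual kernel with a transformation of the curves. On spectrometric data, they report that the second derivative lowers the test error of the Gaussian SVM from $7.5\%$ to $2.6\%$, whereas the linear SVM only moves from $3.38\%$ to $3.28\%$. They view the transformation as expert knowledge. It is natural to ask what this knowledge is worth: how much margin does a user lose by ignoring it, and how many examples make up for the loss?

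The available theory is qualitative on this point. Learning from spline derivatives is consistent \cite{VR,RV11}. The plain Gaussian kernel is universal on compact subsets of a Hilbert space \cite{CS}, so it also gives consistent classifiers. Wynne and Duncan \cite{WD} show that Gaussian kernels composed with an injective transformation distinguish all probability measures. Rates of convergence are known for H\"older classes \cite{Meister} and for kernel classifiers under a separation condition \cite{WI}, but they do not compare a kernel with its transformed version. Gaussian kernels of different widths are compared in \cite{SHS}, with constants that grow exponentially with the dimension. We know of no quantitative comparison for curves.

We give such a comparison here, with matching upper and lower exponents. Its core is an interpolation inequality between the two Gaussian kernels, valid for every data set in a Sobolev ball. The classical inequality between a function and its derivatives suggests the exponent $s/(s-m)$, and this is correct for linear and polynomial kernels. For the Gaussian kernel, the right exponent is $(s+\frac14)/(s-m)$. The reason is that the derivative based Gaussian kernel contains the roughness $\|x^{(m)}\|^2$ of a curve in a single feature, which the plain kernel has to assemble one frequency at a time.

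Sections \ref{sec:data} and \ref{sec:svm} describe the data and the classifiers. Margins are compared in section \ref{sec:margin} and sample sizes in section \ref{sec:sample}. Section \ref{sec:app} applies the results to the transformations of \cite{RV}. The proofs are gathered in Appendix \ref{sec:proofs}.

\section{Smooth functional data}\label{sec:data}

\subsection{Sobolev balls}

Let $\X$ be a real Hilbert space with orthonormal basis $\{\Psi_j\}_{j\ge1}$. We write $x_j=\langle x,\Psi_j\rangle$ and
\[
\|x\|_r^2=\sum_{j\ge1}j^{2r}x_j^2,\qquad \B_s=\{x\in\X:\ \|x\|_s\le1\}.
\]
Our only assumption on the observations is that they belong to $\B_s$. Another radius can be absorbed in the widths of the kernels.

\subsection{Functional transformations}

A \emph{transformation of order $m\ge0$} is a linear map $T$, with values in a Hilbert space, such that $\|Tx\|\le\|x\|_m$ whenever $\|x\|_m<\infty$. Our positive results hold for all such maps.

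The main example is $\X=L^2[0,2\pi]$ with the real Fourier basis, ordered by frequency. Then $\B_s$ is a Sobolev ball of periodic functions, and $Tx=x^{(m)}$ satisfies
\begin{equation}\label{eq:deriv}
\|Tx\|^2=\sum_{j\ge1}w_jx_j^2,\qquad w_j=\lfloor j/2\rfloor^{2m}.
\end{equation}
We call this map, for any real $m>0$, \emph{the derivative of order $m$}. Our optimality results are stated for it. Non periodic curves are treated in section \ref{sec:spectra}.

\section{Support Vector Machines and functional kernels}\label{sec:svm}

\subsection{Soft margin and hard margin SVM}

Let $K$ be a kernel with reproducing kernel Hilbert space $\HH_K$. Given examples $(X_i,Y_i)\in\B_s\times\{-1,1\}$, $1\le i\le N$, the SVM solves
\[
(P_C)\qquad \min_{f\in\HH_K,\ b\in\R}\ \|f\|^2+C\sum_{i=1}^N\bigl(1-Y_i(f(X_i)+b)\bigr)_+
\]
and classifies by the sign of $f+b$. The value $C=\infty$ stands for the hard margin problem.

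For a finitely supported signed measure $\nu$, we denote by $|\nu|$ its total variation and we put
\[
\|\nu\|_K^2=\iint K(u,v)\,d\nu(u)\,d\nu(v).
\]
The margin of a finite labelled set that contains both labels is $1/\|f\|$, where $f$ is the hard margin solution, and is zero if there is no solution. It equals half the distance between the convex hulls of the two classes in the feature space \cite{BB}:
\begin{equation}\label{eq:margin}
\marg(K)=\min_{P_+,P_-}\bigl\|\tfrac12(P_+-P_-)\bigr\|_K,
\end{equation}
where $P_\pm$ ranges over the probability measures on the points with label $\pm1$.

\subsection{Linear and polynomial kernels}\label{sec:poly}

These kernels provide a point of comparison. Let $G_r(u,v)=(1+\sum_jj^{2r}u_jv_j)^k$ and let $\nu$ be carried by $\B_s$, with $|\nu|\le1$. Expanding in monomials gives
\[
\|\nu\|_{G_r}^2=\sum_\alpha c_\alpha\Bigl(\int x^\alpha\,d\nu\Bigr)^2\Bigl(\prod_jj^{\alpha_j}\Bigr)^{2r},\qquad c_\alpha\ge0.
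\]
Since $\|\nu\|_{G_s}^2\le2^k$, H\"older's inequality yields $\|\nu\|_{G_m}\le2^{k/2}\|\nu\|_{G_0}^{1-m/s}$. The kernel $(1+\langle Tu,Tv\rangle)^k$ is dominated by $G_m$, by the Schur product theorem. A margin $\gamma$ after a transformation of order $m<s$ thus gives a margin at least of order $\gamma^{s/(s-m)}$ without it. For the derivative, the two curves $\pm J^{-s}\Psi_J$ show that this order is attained.

\subsection{Gaussian kernels}

From now on, we compare the \emph{transformed} and the \emph{plain} Gaussian kernels
\[
Q_\sigma(u,v)=e^{-\sigma\|Tu-Tv\|^2},\qquad K_\tau(u,v)=e^{-\tau\|u-v\|^2}.
\]
The previous argument does not apply to them. Their features are monomials multiplied by $e^{-\sigma\|Tx\|^2}$ and by $e^{-\tau\|x\|^2}$ respectively, and the difference between these two factors changes the answer.

\section{Margins of functional SVM}\label{sec:margin}

\subsection{An interpolation inequality}

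For $0\le m<s$, we define
\[
\kappa=\frac{s+\frac14}{s-m}.
\]

\begin{theorem}\label{th:interp}
Let $T$ be a transformation of order $m<s$ and let $\sigma>0$. Put
\[
d=\max\bigl(1,\sigma^{1/(2(s-m)+1)}\bigr),\qquad \tau=4d^{2s+1}.
\]
There is a constant $A$, depending only on $s$ and $m$, such that for all $\epsilon\in(0,1]$ and all finitely supported $\nu$ on $\B_s$ with $|\nu|\le1$,
\[
\|\nu\|_{K_\tau}\ge e^{-Ad/\epsilon}\,\|\nu\|_{Q_\sigma}^{\kappa+\epsilon}.
\]
In particular, every finite labelled subset of $\B_s$ satisfies
\[
\marg(K_\tau)\ge e^{-Ad/\epsilon}\marg(Q_\sigma)^{\kappa+\epsilon}.
\]
\end{theorem}

The bound depends neither on the number of curves nor on the dimension that they span. The proof uses the description of Gaussian kernel spaces by entire functions \cite{Bargmann,SHS}. Each coordinate of the curve is multiplied by a complex power of a weight, in the spirit of Bohr's passage from power series to Dirichlet series \cite{Bohr}, and the three lines theorem is applied to the exponent. The quarter comes from a Hilbert--Schmidt condition on the Gaussian factor, which is classical in the theory of Fock spaces \cite{Shale}.

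By duality, the theorem also applies to decision functions.

\begin{corollary}\label{cor:approx}
In the setting of Theorem \ref{th:interp}, let $\gamma,\eta>0$ and let $f\in\HH_{Q_\sigma}$ with $\|f\|\le1/\gamma$. There is $h\in\HH_{K_\tau}$ such that
\[
\sup_{\B_s}|f-h|\le\eta,\qquad \|h\|\le\eta\,e^{Ad/\epsilon}(\eta\gamma)^{-\kappa-\epsilon}.
\]
\end{corollary}

\subsection{Optimality}

The next result shows that no tuning of the plain kernel improves the exponent. It also identifies the values of $\sigma$ for which a polynomial comparison is possible.

\begin{theorem}\label{th:sharp}
Let $T$ be the derivative of order $m$, with $0<m<s$.
\begin{enumerate}
\item[(a)] Fix $\sigma>0$. There is a constant $A$ such that, for all small enough $\gamma$, some finite labelled subset of $\B_s$ satisfies
\[
\marg(Q_\sigma)\ge\gamma,\qquad \sup_{\tau>0}\marg(K_\tau)\le A\gamma^\kappa\log^{2s+1}(1/\gamma).
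\]
\item[(b)] For every $k>0$ there is a constant $A_k$ such that, for all small enough $\gamma$ and all $\sigma\ge A_k\log^{2(s-m)+1}(1/\gamma)$, some finite labelled subset of $\B_s$ satisfies
\[
\marg(Q_\sigma)\ge\gamma,\qquad \sup_{\tau>0}\marg(K_\tau)\le\gamma^k.
\]
\end{enumerate}
\end{theorem}

The critical value of $\sigma$ is therefore $\sigma_\gamma=\log^{2(s-m)+1}(1/\gamma)$. If $\sigma=o(\sigma_\gamma)$, Theorem \ref{th:interp} with $\epsilon^2=d/\log(1/\gamma)$ gives a plain margin of at least $\gamma^{\kappa+o(1)}$. If $\sigma=O(\sigma_\gamma)$, it gives a fixed power of $\gamma$. If $\sigma/\sigma_\gamma\to\infty$, no fixed power is guaranteed.

\section{Sample size of functional SVM}\label{sec:sample}

\subsection{The learning problem}

A smaller margin does not by itself prove that a classifier makes more errors, so we now study the errors directly. The examples are independent copies of a pair $(X,Y)$ with values in $\B_s\times\{-1,1\}$. We denote by $Lf_N$ the misclassification probability of a trained rule $f_N$, given the examples. The reference performance is
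\[
R_\gamma=\inf\Bigl\{\E\bigl(1-Y(f(X)+b)\bigr)_+:\ f\in\HH_{Q_\sigma},\ \|f\|\le1/\gamma,\ b\in\R\Bigr\}.
\]
It is small when the expert's transformation suits the problem, and it vanishes when $Q_\sigma$ separates the classes with margin $\gamma$. We ask how many examples are needed to guarantee an error close to $R_\gamma$.

\subsection{Sample size exponents}

Let
\[
p_Q=\frac{2}{2(s-m)+1},\qquad p_K=\frac{2\kappa}{2s+1}=\frac{4s+1}{2(2s+1)(s-m)}.
\]

\begin{theorem}\label{th:sample}
Fix $0\le m<s$, $\sigma>0$, $\eta>0$ and $\epsilon\in(0,p_Q)$. There is $N_0$ such that the following statements hold for all $N\ge N_0$ and $\gamma\in(0,1]$.

For every transformation $T$ of order $m$:
\begin{enumerate}
\item[(a)] If $N\ge\gamma^{-p_Q-\epsilon}$, there is $C$ such that the SVM with kernel $Q_\sigma$ satisfies $\E Lf_N\le R_\gamma+\eta$ for every distribution.
\item[(b)] If $N\ge\gamma^{-p_K-\epsilon}$, there are $\tau$ and $C$, which do not depend on $T$, such that the SVM with kernel $K_\tau$ satisfies $\E Lf_N\le R_\gamma+\eta$ for every distribution.
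\end{enumerate}

For the derivative of order $m>0$:
\begin{enumerate}
\item[(c)] If $N\le\gamma^{-p_Q+\epsilon}$, every learning algorithm has $\E Lf_N\ge1/4$ for some distribution with $R_\gamma=0$.
\item[(d)] If $N\le\gamma^{-p_K+\epsilon}$, there is a distribution with $R_\gamma=0$ for which, with probability at least $1-1/N$, all the SVMs with kernel $K_\tau$, for all $\tau>0$ and all $C\in(0,\infty]$, satisfy $Lf_N\ge1/500$.
\end{enumerate}
\end{theorem}

For a fixed small $\eta$, the derivative based SVM thus needs $\gamma^{-p_Q+o(1)}$ examples, and no algorithm has a better exponent. The plain SVM needs $\gamma^{-p_K+o(1)}$ examples. Ignoring the derivative raises the worst case sample size to the power
\[
\frac{p_K}{p_Q}=1+\frac{2s+2m+1}{4(2s+1)(s-m)}.
\]

\begin{remark}
Statement (d) holds for all the parameters on a single event. It therefore covers the choice of $(\tau,C)$ on a validation set of any size.
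\end{remark}

\begin{remark}\label{rem:end}
The power tends to $1$ as $s\to\infty$ and to infinity as $s\downarrow m$. The construction used for (d) remains valid for $s=m$, with a margin $\gamma$ that does not depend on $N$. If the curves are only assumed to be bounded in the norm $\|\cdot\|_m$, no sample size is sufficient for the plain SVM uniformly over the problems with this margin. The usual margin bounds \cite{Bartlett} still give one for the derivative based SVM.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Second derivatives of spectra}\label{sec:spectra}

Spectra are not periodic, but this does not affect the exponents. For integers $0<m<s$, choose a basis that is orthonormal in $L^2[0,2\pi]$ and orthogonal in $H^s[0,2\pi]$. The $H^s$ norm of its $j$th element is of order $j^s$. By interpolation \cite{LM}, $\|\cdot\|_m$ is then equivalent to the $H^m$ norm, so a multiple of $x\mapsto x^{(m)}$ is a transformation of order $m$. Our lower bounds use trigonometric polynomials, and carry over after a rescaling. Table \ref{tab} gives the exponents for the second derivative, which is the transformation applied to spectra in \cite{RV}.

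\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$s$ & margin (linear) & margin (Gaussian) & $p_Q$ & $p_K$ & $p_K/p_Q$\\\hline
3 & $3$ & $13/4$ & $2/3$ & $13/14$ & $39/28$\\\hline
4 & $2$ & $17/8$ & $2/5$ & $17/36$ & $85/72$\\\hline
6 & $3/2$ & $25/16$ & $2/9$ & $25/104$ & $225/208$\\\hline
\end{tabular}
\caption{Exact exponents for $m=2$}\label{tab}
\end{table}

The Gaussian kernel can gain more margin from differentiation than the linear kernel can. This agrees in direction with the experiment of \cite{RV}, although a worst case exponent cannot explain the results on one data set.

\subsection{Projections}

The other family of kernels in \cite{RV} projects the curves on the first elements of the basis. Such a projection has order $0$. For fixed $\sigma$, Theorem \ref{th:interp} therefore gives the exponent $1+1/(4s)$, uniformly in the dimension of the projection. This uniform exponent is optimal: the proof of Theorem \ref{th:sharp}(a) applies to the projection on the first $2J$ elements, for which the two classes differ by $a^2$ in $\|Tx\|^2$.

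\subsection{Unnecessary differentiation}

The expert can also be wrong. Equip the curves with the norm $\|\cdot\|_m$, for which $\B_s$ is a ball of order $s-m$. The embedding into $\X$ is then a transformation of order $0$. By Theorem \ref{th:interp}, a margin $\gamma$ for a fixed plain kernel leaves a margin of at least $\gamma^{1+1/(4(s-m))+o(1)}$ to a Gaussian kernel based on $\|\cdot\|_m$. This exponent is smaller than $\kappa$ for $m>0$. In the worst case, using the Sobolev norm needlessly costs less margin than omitting a useful derivative.

\section{Conclusion}

For a Gaussian SVM on smooth curves, differentiation with a fixed kernel width is worth a power of the margin and a power of the sample size, and we have determined both powers. They are governed by the smoothness that remains after differentiation, and they contain a quarter of a derivative that linear and polynomial kernels do not have. The results concern the worst case over a Sobolev ball, for exactly observed curves. We have not determined the subpolynomial factors, nor the effect of noisy discretization.

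\appendix
\section{Proofs}\label{sec:proofs}

The letter $A$ denotes a positive constant that can change from line to line. In section \ref{pf:interp} it depends only on $s$ and $m$. Afterwards it can also depend on the other fixed parameters.

For $s>0$ and $d\ge1$ we use the increasing weights
\[
\Lambda_j=\bigl(1+(j/d)^{2s}\bigr)^{1/(2s)}>\max(1,j/d).
\]
For every $\epsilon>0$, they satisfy
\begin{equation}\label{eq:sum}
-\sum_{j\ge1}\log\bigl(1-\Lambda_j^{-1-\epsilon}\bigr)
\le-d\int_0^\infty\log\bigl(1-(1+t^{2s})^{-\frac{1+\epsilon}{2s}}\bigr)\,dt
\le Ad\,(1+1/\epsilon).
\end{equation}
Indeed, on $(0,2]$ the integrand is dominated by its value for $\epsilon=0$, which has a logarithmic singularity. On $[2,\infty)$ its absolute value is at most $2t^{-1-\epsilon}$.

\subsection{Proof of Theorem \ref{th:interp} and Corollary \ref{cor:approx}}\label{pf:interp}

Truncating the expansions of the curves preserves $\B_s$, and the truncations converge in $\|\cdot\|_m$. We can thus assume that $\nu$ is carried by the span of $\Psi_1,\dots,\Psi_D$, identified with $\R^D$, provided that our constants do not depend on $D$. We can also take $T$ to be a real $D\times D$ matrix, and assume $\|\nu\|_{Q_\sigma}>0$. Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_D)$. The definitions of $d$ and $\tau$ give
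\begin{equation}\label{eq:basic}
\sigma\|Tx\|^2\le\frac\tau4\|\Lambda^mx\|^2\quad(x\in\R^D),\qquad
\tau\sum_j(\Lambda_j^{2s}-1)x_j^2\le4d\quad(x\in\B_s).
\end{equation}

\paragraph{Spaces of entire functions.}
On $\mathbb C^D$, let $w\cdot w'=\sum_jw_jw'_j$ be the bilinear product. For a real positive semidefinite matrix $M$, let $\F(M)$ be the space with reproducing kernel $\exp(2Mw\cdot\overline{w'})$. We use four facts.
\begin{enumerate}
\item[(F1)] Composition with a unitary matrix is an isometry of $\F(\tau I)$.
\item[(F2)] If $F\in\F(\tau I)$, then $|\int e^{-\tau\|x\|^2}F(x)\,d\nu(x)|\le\|F\|_{\F(\tau I)}\|\nu\|_{K_\tau}$, by the reproducing property.
\item[(F3)] $\|F_1F_2\|_{\F(M_1+M_2)}\le\|F_1\|_{\F(M_1)}\|F_2\|_{\F(M_2)}$, by the theorem on products of kernels \cite{Aronszajn}.
\item[(F4)] Let $M$ be positive definite and $V$ real symmetric. If $E=M^{-1/2}VM^{-1/2}$ has its spectrum in $(-1,1)$, then $\|e^{Vw\cdot w}\|_{\F(M)}^2=\det(I-E^2)^{-1/2}$.
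\end{enumerate}
For (F4), a real change of variables reduces to $M=I$ and $E$ diagonal. In one variable, $\|w^n\|^2=n!/2^n$, so $\|e^{tw^2}\|^2=\sum_k\binom{2k}{k}(t/2)^{2k}=(1-t^2)^{-1/2}$.

\paragraph{An analytic family.}
Define
\[
G(w)=\frac1{\|\nu\|_{Q_\sigma}}\int e^{2\sigma Tw\cdot Ty-\sigma\|Ty\|^2}d\nu(y),\qquad
f(w)=e^{-\sigma Tw\cdot Tw}G(w).
\]
Then $G$ has norm $1$ in $\F(\sigma T^\top T)$, and $\int f\,d\nu=\|\nu\|_{Q_\sigma}$. The reproducing property gives $|G(w)|\le e^{\sigma Tw\cdot\overline{Tw}}$, hence
\begin{equation}\label{eq:growth}
|f(w)|\le\exp\bigl(2\sigma\|T\operatorname{Im}w\|^2\bigr).
\end{equation}
Put $F(w)=e^{\tau w\cdot w}f(w)$ and
\[
\varphi(z)=\int e^{-\tau\|x\|^2}F(\Lambda^{-z}x)\,d\nu(x),\qquad z\in\mathbb C.
\]
The function $\varphi$ is entire and bounded on vertical strips, and $\varphi(0)=\|\nu\|_{Q_\sigma}$. We bound it on two vertical lines.

\paragraph{The left line.}
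Let $z=-(s-m)+it$ and $x\in\B_s$. By \eqref{eq:growth} and the first part of \eqref{eq:basic}, the logarithm of the modulus of the integrand is at most
\[
\tau\sum_j(\Lambda_j^{2(s-m)}-1)x_j^2+\frac\tau2\sum_j\Lambda_j^{2s}\sin^2(t\log\Lambda_j)\,x_j^2.
\]
Since $\sin^2u\le\min(1,|u|)$,
\[
\Lambda_j^{2s}\sin^2(t\log\Lambda_j)\le\Lambda_j^{2s}-1+|t|\log\Lambda_j\le\Bigl(1+\frac{|t|}{2s}\Bigr)(\Lambda_j^{2s}-1).
\]
The second part of \eqref{eq:basic} and $|\nu|\le1$ now give
\begin{equation}\label{eq:left}
|\varphi(-(s-m)+it)|\le e^{6d+d|t|/s}.
\end{equation}

\paragraph{The right line.}
Let $r=m+\frac14+(s-m)\epsilon$. The matrix $\Lambda^{-it}$ is unitary, so (F1) and (F2) give
\[
|\varphi(r+it)|\le\|F\circ\Lambda^{-r}\|_{\F(\tau I)}\|\nu\|_{K_\tau}.
\]
Put
\[
U=\sigma\Lambda^{-r}T^\top T\Lambda^{-r},\qquad M=\tau I-U,\qquad V=\tau\Lambda^{-2r}-U.
\]
By \eqref{eq:basic}, $0\preceq U\preceq\frac\tau4\Lambda^{-2(r-m)}$, and so $\frac34\tau I\preceq M\preceq\tau I$. We have
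\[
F(\Lambda^{-r}w)=G(\Lambda^{-r}w)\,e^{Vw\cdot w},
\]
and the first factor has norm $1$ in $\F(U)$. For the second factor, let $E=M^{-1/2}VM^{-1/2}$. Then
\[
I-E=\tau M^{-1/2}(I-\Lambda^{-2r})M^{-1/2},\qquad -E\preceq M^{-1/2}UM^{-1/2}.
\]
We apply the min-max principle to both relations. As $\tau M^{-1}\succeq I$, the $j$th smallest eigenvalue of $I-E$ is at least $1-\Lambda_j^{-2r}$. The $j$th largest eigenvalue of $E$ is therefore at most $\Lambda_j^{-2r}\le\Lambda_j^{-2(r-m)}$. As $M\succeq\frac34\tau I$, the $j$th largest eigenvalue of $-E$ is at most $\frac13\Lambda_j^{-2(r-m)}$. Thus the spectrum of $E$ lies in $(-1,1)$, and
\[
-\log\det(I-E^2)\le-2\sum_{j\ge1}\log\bigl(1-\Lambda_j^{-4(r-m)}\bigr)\le Ad/\epsilon.
\]
The last step uses \eqref{eq:sum} and $4(r-m)=1+4(s-m)\epsilon$. It is the only place where the quarter is needed. By (F3) and (F4),
\begin{equation}\label{eq:right}
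|\varphi(r+it)|\le e^{Ad/\epsilon}\|\nu\|_{K_\tau}.
\end{equation}

\paragraph{Interpolation.}
By \eqref{eq:left} and \eqref{eq:right}, the modulus of $e^{dz^2}\varphi(z)$ is at most $e^{Ad}$ on the left line and at most $e^{Ad/\epsilon}\|\nu\|_{K_\tau}$ on the right line. In the three lines theorem at $z=0$, the right line has weight
\[
\frac{s-m}{s-m+r}=\frac1{\kappa+\epsilon}.
\]
Hence $\|\nu\|_{Q_\sigma}^{\kappa+\epsilon}\le e^{Ad/\epsilon}\|\nu\|_{K_\tau}$. The statement on margins follows from \eqref{eq:margin}. \qed

\paragraph{Proof of the corollary.}
Let $W$ be the announced bound on $\|h\|$, and let $|\nu|=1$. If $\|\nu\|_{Q_\sigma}\le\eta\gamma$, then $\int f\,d\nu\le\eta$. Otherwise,
\[
\int f\,d\nu\le\eta\,\frac{\|\nu\|_{Q_\sigma}}{\eta\gamma}
\le\eta\Bigl(\frac{\|\nu\|_{Q_\sigma}}{\eta\gamma}\Bigr)^{\kappa+\epsilon}\le W\|\nu\|_{K_\tau}.
\]
By homogeneity, $\int f\,d\nu\le\eta|\nu|+W\|\nu\|_{K_\tau}$ for every $\nu$ carried by a finite set $S\subset\B_s$. The right side is the support function of the compact convex set $[-\eta,\eta]^S+\{h|_S:\|h\|\le W\}$. This set therefore contains $f|_S$. Weak compactness of the ball of radius $W$ gives a single $h$ that works for all finite $S$. \qed

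\subsection{Proof of Theorem \ref{th:sharp}}

Both kernels are products over the coordinates, so the norm of a product measure is the product of the norms. The uniform measure on a cube $\{-\delta,\delta\}^n$ has squared $K_\tau$ norm
\begin{equation}\label{eq:cube}
\Bigl(\frac{1+e^{-4\tau\delta^2}}2\Bigr)^n.
\end{equation}
This is always at most $1$, and it is at most $(2/3)^n$ if $\tau\ge\delta^{-2}$.

\paragraph{Part (a).}
Let $J$ be large and let $n$ be the smallest integer with $(2/3)^n\le J^{-4s-1}$. Put $\delta=\frac12n^{-s-1/2}$ and $a=\frac12(5J)^{-s}$. We take all the curves $v\pm a\Psi_j$, where $v$ belongs to the cube $\{-\delta,\delta\}^n$ on the first $n$ coordinates. The label is $1$ for $J<j\le2J$ and $-1$ for $4J<j\le5J$. These curves lie in $\B_s$.

The value of $\|Tv\|$ is constant on the cube. By \eqref{eq:deriv}, $\|Tx\|^2$ is larger on the negative class than on the positive class by at least $(4^m-1)J^{2m}a^2$, and it never exceeds $1$. The function $Q_\sigma(0,x)=e^{-\sigma\|Tx\|^2}$ has norm $1$. Thresholding it shows that $\marg(Q_\sigma)\ge A^{-1}J^{-2(s-m)}$.

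For the uniform measures $P_\pm$ on the classes, a direct computation gives
\[
\|P_+-P_-\|_{K_\tau}^2=\Bigl(\frac{1+e^{-4\tau\delta^2}}2\Bigr)^n\,\frac{(1-e^{-2\tau a^2})^2}{J}.
\]
This is at most $4a^4\delta^{-4}/J$ if $\tau\le\delta^{-2}$, and at most $J^{-4s-1}$ otherwise. Hence $\marg(K_\tau)\le AJ^{-2s-1/2}\log^{2s+1}J$ for all $\tau$. We conclude by taking $J$ to be the integer part of a small constant times $\gamma^{-1/(2(s-m))}$.

\paragraph{Part (b).}
Let $n=\lfloor\frac23\log(1/\gamma)\rfloor$. Choose an integer $M$, and then an integer $M'\ge M$, such that
\[
(2/3)^M\le e^{-4k},\qquad 2M(2M/M')^{2m}\le e^{-4k}.
\]
Put $\delta^{-2}=\sigma M(Mn)^{2m}$. We take all the curves with $x_j=\pm\delta$ for $j\le Mn$, with $x_j=\pm(\sigma w_j)^{-1/2}$ for $M'n<j\le(M'+1)n$, and with the other coordinates equal to zero. The label is the product of the signs in the second block. These curves satisfy $\|x\|_s^2\le A_kn^{2(s-m)+1}/\sigma\le1$, for a suitable $A_k$.

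For both kernels, the Gram matrix is a tensor product of $2\times2$ matrices, and the vector of labels is an eigenvector. Let $\nu=\frac12(P_+-P_-)$ with $P_\pm$ uniform. The function $\int K(\cdot,y)\,d\nu(y)$ then equals $\pm\|\nu\|_K^2$ on the two classes, so the margin is exactly $\|\nu\|_K$. Using $(1+e^{-2u})/2\ge e^{-u}$, we find
\[
\marg(Q_\sigma)^2\ge\Bigl(\frac{1-e^{-4}}2\Bigr)^n\exp\Bigl(-2\sigma\delta^2\sum_{j\le Mn}w_j\Bigr)\ge e^{-3n}\ge\gamma^2.
\]
If $\tau\ge\delta^{-2}$, then $\marg(K_\tau)^2\le(2/3)^{Mn}$ by \eqref{eq:cube}. If $\tau\le\delta^{-2}$, each coordinate of the second block contributes to $\marg(K_\tau)^2$ a factor at most $2\tau/(\sigma w_j)\le2M(2M/M')^{2m}$. In both cases $\marg(K_\tau)\le e^{-2kn}$, which is at most $\gamma^k$ for small $\gamma$. \qed

\subsection{Proof of Theorem \ref{th:sample}(a) and (b)}

We use Theorem 2 of \cite{Bartlett}. Consider a class of real functions whose fat-shattering dimension at scale $t/16$ is $k$, with $1\le k\le N$, and let $0<\delta<1/2$. With probability at least $1-\delta$, every $g$ in the class satisfies
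\begin{equation}\label{eq:bartlett}
L(\operatorname{sign}g)\le\frac{\#\{i:Y_ig(X_i)<t\}}N+
\sqrt{\frac2N\Bigl(k\log\frac{34eN}{k}\,\log_2(578N)+\log\frac4\delta\Bigr)}.
\end{equation}
We bound $k$ by enclosing the features in an ellipsoid, as in \cite{GBSW}. The counting of Gaussian features is related to the dimension-free approximation rates of \cite{FHW}.

\begin{lemma}\label{lem:fat}
Fix $u,\tau,\epsilon>0$. For $W\ge t>0$, the fat-shattering dimension at scale $t$ of the class $\{f+b:\ f\in\HH_{K_\tau},\ \|f\|\le W,\ b\in\R\}$ on $\B_u$ is at most $A(W/t)^{2(1+\epsilon)/(2u+1)}$.
\end{lemma}

\begin{proof}
A feature map of $K_\tau$ is given by
\[
\phi_\alpha(x)=e^{-\tau\|x\|^2}\prod_j\frac{(\sqrt{2\tau}\,x_j)^{\alpha_j}}{\sqrt{\alpha_j!}},
\]
where $\alpha$ ranges over the finitely supported multi-indices. Take $\Lambda_j^{2u}=1+j^{2u}$ and write $\Lambda_\alpha=\prod_j\Lambda_j^{\alpha_j}$. On $\B_u$,
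\[
\sum_\alpha\Lambda_\alpha^{2u}\phi_\alpha(x)^2=e^{2\tau\|x\|_u^2}\le e^{2\tau}.
\]
Let $R=(W/t)^{2/(2u+1)}$. By \eqref{eq:sum}, the number $n$ of indices with $\Lambda_\alpha\le R$ satisfies
\[
n\le R^{1+\epsilon}\prod_j(1-\Lambda_j^{-1-\epsilon})^{-1}\le AR^{1+\epsilon}.
\]
The vector $\phi^\perp(x)$ of the remaining features has norm at most $\varrho=e^\tau R^{-u}$.

Suppose that $z_1,\dots,z_k$ are shattered at scale $t$. The class is convex and symmetric, so for every $c\in\R^k$ it contains a function $g$ with $\sum_ic_ig(z_i)\ge t\|c\|_1$. Let $\Pi$ be the orthogonal projector of $\R^k$ onto the vectors that annihilate the constants and the $n$ retained features. Take $c=\Pi\xi$, where $\xi$ is a vector of independent uniform signs. Then
\[
t\,\langle\Pi\xi,\xi\rangle\le t\|c\|_1\le W\Bigl\|\sum_ic_i\phi^\perp(z_i)\Bigr\|.
\]
The expected square of the last norm is $\operatorname{tr}(\Pi\Gamma)\le k\varrho^2$, where $\Gamma$ is the Gram matrix of the $\phi^\perp(z_i)$. Taking expectations gives $t(k-n-1)\le W\varrho\sqrt k$. Therefore $k\le2(n+1)+(W\varrho/t)^2\le AR^{1+\epsilon}$.
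\end{proof}

We prove (b), with $5\eta$ in place of $\eta$ and with $\eta<1/2$. Apply Corollary \ref{cor:approx} with a small $\epsilon'$, and let $W=A\gamma^{-\kappa-\epsilon'}\ge1$ be the resulting bound on the norm. Take $\tau$ as in Theorem \ref{th:interp} and $C=W^2/(\eta N)$. Let $(\hat f,\hat b)$ solve $(P_C)$, and denote the empirical hinge risk by $\widehat R$.

Comparison with $(0,0)$ gives $\|\hat f\|^2\le W^2/\eta$. Now let $f\in\HH_{Q_\sigma}$ with $\|f\|\le1/\gamma$, let $b\in\R$, and let $h$ be given by the corollary. Comparison with $(h,b)$ gives
\[
\widehat R(\hat f+\hat b)\le\widehat R(f+b)+2\eta.
\]
The proportion of examples with $Y_i(\hat f(X_i)+\hat b)<\eta$ is at most $\widehat R(\hat f+\hat b)+\eta$. We apply \eqref{eq:bartlett} with $t=\delta=\eta$, and Lemma \ref{lem:fat} with $u=s$ and exponent $\epsilon'$. If $\epsilon'$ is small enough, then
\[
k\le A\gamma^{-p_K-\epsilon/2}\le AN^{(p_K+\epsilon/2)/(p_K+\epsilon)}.
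\]
The square root in \eqref{eq:bartlett} is thus at most $\eta$ for $N\ge N_0$. Taking expectations, and then the infimum over $(f,b)$, gives $\E Lf_N\le R_\gamma+5\eta$.

For (a), the operator $T\operatorname{diag}(j^{-s})$ has $j$th singular value at most $j^{-(s-m)}$. In a suitable orthonormal system, $T(\B_s)$ is therefore contained in a ball of the form $\B_{s-m}$. The same argument applies with $u=s-m$, $h=f$ and $W=1/\gamma$. \qed

\subsection{Proof of Theorem \ref{th:sample}(c)}

Take the $2N$ curves $c\Psi_j$ with $2N<j\le4N$ and $c=(4N)^{-s}$. Put $e_j=e^{-\sigma w_jc^2}$. Their Gram matrix for $Q_\sigma$ is
\[
(e_ie_j)_{i,j}+\operatorname{diag}(1-e_j^2)\succeq A^{-1}N^{-2(s-m)}I.
\]
Every labelling is thus interpolated by a function of squared norm at most $AN^{2/p_Q}$, which is at most $\gamma^{-2}$ for $N\ge N_0$. Let $X$ be uniform on these curves and draw the labelling uniformly at random. At least half of the curves are not observed, so the average error of any algorithm is at least $1/4$. \qed

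\subsection{Proof of Theorem \ref{th:sample}(d)}

The distribution has two groups of curves. For small $\tau$, the SVM memorizes the first group instead of learning its roughness. For large $\tau$, it sees the curves of the second group as isolated points. We allow $s\ge m>0$, in order to cover Remark \ref{rem:end}. All the $o(1)$ terms refer to $N\to\infty$, and are uniform in the range of $(\tau,C)$ under consideration.

\paragraph{The distribution.}
Fix $\epsilon'\in(0,s)$ such that $\frac{2s+1}{4s+1}+\epsilon'<1$, and put
\[
J=\Bigl\lceil N^{\frac{2s+1}{4s+1}+\epsilon'}\Bigr\rceil,\qquad n=\lceil N/J\rceil,\qquad M=200Jn,\qquad k=\lceil\log_2M\rceil,
\]
\[
a=\tfrac14(201J)^{-s},\qquad c=\frac{(4M)^{-s}}{\log N},\qquad \delta=k^{-s-1},\qquad \lambda=2^{-s-2}.
\]
For large $N$, $200N\le M\le400N$ and $k+2\le J$. The variable $X$ is uniform on $2M$ curves of the form $x=z_x+c\Psi_{l(x)}$, where the indices $l(x)\in(2M,4M]$ are distinct. We call $z_x$ the center of $x$. The centers and the labels are as follows.
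\begin{itemize}
\item \emph{First group.} Let $I_+=(J,100J]$, $I_-=(200J,201J]$ and $z_0=\frac12\Psi_1+\lambda\Psi_2$. For each integer $j\in I_+\cup I_-$ and each sign, there is a \emph{cell} of $n$ curves with center $z_0\pm a\Psi_j$. Their label is $1$ if $j\in I_+$ and $-1$ if $j\in I_-$.
\item \emph{Second group.} Choose $M$ distinct vertices $v$ of the cube $\{0,\delta\}^k$ on the coordinates $3,\dots,k+2$. For $99M/100$ of them, the center is $v$ and the label is $1$. For the others, the center is $v+2\lambda\Psi_2$ and the label is $-1$.
\end{itemize}
All these curves belong to $\B_s$ for large $N$. In the second group, $\|Tx\|^2$ is $o(1)$ on the positive curves and $4\lambda^2+o(1)$ on the negative ones. In the first group,
\[
\|Tx\|^2=\lambda^2+w_ja^2+o(J^{-2(s-m)}),\qquad w_ja^2\le\lambda^2.
\]
Moreover $w_j\le(50J)^{2m}$ on $I_+$ and $w_j\ge(100J)^{2m}$ on $I_-$. Thresholding $Q_\sigma(0,\cdot)$ therefore shows that $R_\gamma=0$ whenever $\gamma\le A^{-1}J^{-2(s-m)}$. For $s>m$, the quantity $J^{2(s-m)}$ is of order $N^{1/p_K+2(s-m)\epsilon'}$. This condition on $\gamma$ then follows from $N_0\le N\le\gamma^{-p_K+\epsilon}$, if $\epsilon'$ is small enough.

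\paragraph{The sample.}
The mean number of examples in a cell is $\mu=N/(400J)$, which grows like a power of $N$. The indicators that the different curves are observed are negatively associated \cite{DR}, so Chernoff bounds apply to them as well as to the counts. With probability at least $1-1/N$:
\begin{itemize}
\item each cell contains at most $1.1\mu$ examples and at least $0.9\mu$ distinct observed curves;
\item the second group contains at most $0.006N$ negative examples and at least $0.4N$ distinct observed positive curves.
\end{itemize}
We fix such a sample. The rest of the proof is deterministic.

\paragraph{Optimality conditions.}
Fix $(\tau,C)$, let $(f,b)$ be any solution of $(P_C)$, and put $g=f+b$. Let $n_x$ be the number of occurrences of the curve $x$ in the sample. Then
\[
f=\sum_x\beta_xK_\tau(x,\cdot),\qquad \sum_x\beta_x=0,
\]
with $\beta_x=0$ for unobserved curves. For an observed curve with label $y_x$, we have $0\le y_x\beta_x\le n_xC/2$. Moreover $y_xg(x)\le1$ if $\beta_x\ne0$, and $y_xg(x)\ge1$ if $y_x\beta_x<n_xC/2$.

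Giving each point its own coordinate adds a diagonal term to the Gram matrix, a device familiar from \cite{FS}. Here, with $\rho=e^{-2\tau c^2}$,
\[
K_\tau(x,x')=\rho K_\tau(z_x,z_{x'})+(1-\rho)\mathbf 1_{\{x=x'\}}.
\]
Thus $g(x)=u(z_x)+(1-\rho)\beta_x$, where $u(z)=b+\rho\sum_{x'}\beta_{x'}K_\tau(z_{x'},z)$. For observed curves, the optimality conditions become
\begin{equation}\label{eq:kkt}
y_x\beta_x=\min\Bigl\{\frac{n_xC}2,\ \frac{(1-y_xu(z_x))_+}{1-\rho}\Bigr\}.
\end{equation}
The Gram matrix of the distinct observed curves is at least $(1-\rho)I$. Their labels can thus be interpolated with squared norm at most $N/(1-\rho)$. Since also $(1-\rho)\sum_x\beta_x^2\le\|f\|^2$, we get
\begin{equation}\label{eq:norm}
\|f\|^2\le\frac N{1-\rho},\qquad \sum_x|\beta_x|\le\frac N{1-\rho}.
\end{equation}

Let $\Sigma_1$ and $\Sigma_2$ be the sums of the $\beta_x$ over the two groups, so that $\Sigma_1+\Sigma_2=0$. Let $S_j^\pm$ be the sum over the cell with center $z_0\pm a\Psi_j$, and let $u_j^\pm$ be the value of $u$ at this center. Put
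\[
S_j=S_j^++S_j^-,\qquad \omega=e^{-2\tau a^2},\qquad q=\tfrac12\rho(1-\omega)^2.
\]
Each center of the second group is equidistant from all the centers of the first group. Hence
\[
\theta=b+\rho\omega\Sigma_1+\rho\sum_{x\text{ in group }2}\beta_xK_\tau(z_x,z_0\pm a\Psi_j)
\]
depends neither on $j$ nor on the sign. The kernel between two centers of the first group is $\omega$ if their indices differ, and $\omega^2$ if only their signs differ. It follows that
\begin{equation}\label{eq:cells}
u_j^\pm=\theta+\rho(1-\omega)(S_j^\pm-\omega S_j^\mp),\qquad
\tfrac12(u_j^++u_j^-)=\theta+qS_j.
\end{equation}

\paragraph{The balance of the first group.}
Let $\bar\beta=\min\{C/2,1/(1-\rho)\}$ and $\bar S=\min\{\mu\bar\beta,1/q\}$. We claim that, for all $\tau$ and $C$,
\begin{equation}\label{eq:claim}
\theta\le\tfrac14\quad\Longrightarrow\quad\Sigma_1\ge20J\bar S>0.
\end{equation}
Assume $\theta\le\frac14$ and let $j\in I_+$. If $qS_j<\frac14$, then by \eqref{eq:cells} one of the two cells has $u\le\frac12$. By \eqref{eq:kkt}, this cell contributes at least $0.45\mu\bar\beta$ to $S_j$, and the other one contributes a nonnegative amount. In all cases, $S_j\ge\bar S/4$.

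Now let $j\in I_-$. By symmetry, assume $|S_j^+|\ge|S_j^-|$. Both sums are nonpositive, so \eqref{eq:cells} gives $u_j^+\le\frac14-2q|S_j^+|$. By \eqref{eq:kkt}, $|S_j^+|\le\frac54\cdot1.1\mu\bar\beta$. If $S_j^+\ne0$, we also have $u_j^+>-1$, hence $|S_j^+|\le5/(8q)$. Therefore $|S_j|\le3\bar S$. Summing over $j$ gives $\Sigma_1\ge(99/4-3)J\bar S$, which proves \eqref{eq:claim}.

\paragraph{The case $\tau\le N^{\epsilon'}$.}
Since $\rho/(1-\rho)\le1/(2\tau c^2)$,
\begin{equation}\label{eq:small}
q\mu\bar\beta\le\frac{\tau\mu a^4}{c^2}\le A\,\frac{N^{2s+1+\epsilon'}\log^2N}{J^{4s+1}}=o(1).
\end{equation}
In particular $\bar S=\mu\bar\beta$. Suppose that $\theta\le\frac14$. Then \eqref{eq:claim} gives $\Sigma_1\ge N\bar\beta/20$.

If $\bar\beta=C/2$, we have $\Sigma_2\ge-0.006N\bar\beta$, which contradicts $\Sigma_1+\Sigma_2=0$.

If $\bar\beta=1/(1-\rho)$, consider $h=K_\tau(z_0,\cdot)-K_\tau(z_0-\Psi_1,\cdot)$, whose squared norm is $2(1-e^{-\tau})$. It vanishes on the second group. On the first group it takes the constant value $e^{-\tau(a^2+c^2)}(1-e^{-\tau})$, which is at least $\frac12(1-e^{-\tau})$ because $\epsilon'<s$ and $J\ge\sqrt N$. We use $\sum_x\beta_xh(x)\le\|f\|\|h\|$, together with \eqref{eq:norm} and $1-\rho\le1-e^{-\tau}$, to obtain
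\[
\Sigma_1\le\sqrt{\frac{8N}{(1-\rho)(1-e^{-\tau})}}\le\sqrt{8N}\,\bar\beta.
\]
This is again a contradiction for large $N$.

Thus $\theta>\frac14$. Let $j\in I_-$. If both $u_j^+$ and $u_j^-$ were nonpositive, \eqref{eq:kkt} would give $|S_j|\le2.2\mu\bar\beta$. By \eqref{eq:cells} and \eqref{eq:small}, their mean would then be at least $\frac14-o(1)$, which is impossible. So one of the two cells has $u>0$, and all its unobserved curves are misclassified. Since $\mu\le n/400$, the error is at least
\[
\frac{J(n-1.1\mu)}{2M}\ge\frac1{500}.
\]

\paragraph{The case $\tau>N^{\epsilon'}$.}
The center of a curve of the second group is at distance at least $\delta$ from the center of any other curve. As $1-\rho\ge c^2$, \eqref{eq:norm} gives
\[
e^{-\tau\delta^2}\sum_x|\beta_x|\le Nc^{-2}e^{-N^{\epsilon'}\delta^2}=o(1).
\]
Consequently $\theta=b+\rho\omega\Sigma_1+o(1)$, and $g(x)=b+\beta_x+o(1)$ on the second group.

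Suppose that $b\le\frac18$. If $\Sigma_1$ were negative, we would have $\theta\le\frac14$, contradicting \eqref{eq:claim}. So $\Sigma_1\ge0$. Let $\beta_0=\min(C/2,1)$. In the second group, the optimality conditions give $\beta_x\ge\frac34\beta_0$ for the observed positive curves, and $|\beta_x|\le\frac54n_x\beta_0$ for the negative ones. Hence
\[
\Sigma_2\ge\bigl(\tfrac34\cdot0.4-\tfrac54\cdot0.006\bigr)N\beta_0>0,
\]
which contradicts $\Sigma_1+\Sigma_2=0$.

Thus $b>\frac18$, and every unobserved negative curve of the second group is misclassified. The error is at least $(M/100-0.006N)/(2M)\ge1/500$. \qed

\begin{thebibliography}{99}

\bibitem{Aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68, 1950.

\bibitem{Bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.}, 14, 1961.

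\bibitem{Bartlett} P.~L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Trans. Inform. Theory}, 44, 1998.

\bibitem{BB} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. In \emph{Proceedings of ICML}, 2000.

\bibitem{Bohr} H.~Bohr. \"Uber die Bedeutung der Potenzreihen unendlich vieler Variabeln in der Theorie der Dirichletschen Reihen. \emph{Nachr. Ges. Wiss. G\"ottingen}, 1913.

\bibitem{CS} A.~Christmann and I.~Steinwart. Universal kernels on non-standard input spaces. In \emph{Advances in Neural Information Processing Systems 23}, 2010.

\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms}, 13, 1998.

\bibitem{FHW} G.~E. Fasshauer, F.~J. Hickernell and H.~Wo\'zniakowski. On dimension-independent rates of convergence for function approximation with Gaussian kernels. \emph{SIAM J. Numer. Anal.}, 50, 2012.

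\bibitem{FS} Y.~Freund and R.~E. Schapire. Large margin classification using the perceptron algorithm. \emph{Machine Learning}, 37, 1999.

\bibitem{GBSW} Y.~Guo, P.~L. Bartlett, J.~Shawe-Taylor and R.~C. Williamson. Covering numbers for support vector machines. \emph{IEEE Trans. Inform. Theory}, 48, 2002.

\bibitem{LM} J.-L. Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications}, volume I. Springer, 1972.

\bibitem{Meister} A.~Meister. Optimal classification and nonparametric regression for functional data. \emph{Bernoulli}, 22, 2016. arXiv:1603.09130.

\bibitem{RS} J.~O. Ramsay and B.~W. Silverman. \emph{Functional Data Analysis}. Springer, 1997.

\bibitem{RV} F.~Rossi and N.~Villa. Support vector machine for functional data classification. \emph{Neurocomputing}, 69, 2006. arXiv:0705.0209.

\bibitem{RV11} F.~Rossi and N.~Villa-Vialaneix. Consistency of functional learning methods based on derivatives. \emph{Pattern Recognition Letters}, 32, 2011. arXiv:1105.0204.

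\bibitem{Shale} D.~Shale. Linear symmetries of free boson fields. \emph{Trans. Amer. Math. Soc.}, 103, 1962.

\bibitem{SHS} I.~Steinwart, D.~Hush and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem{VR} N.~Villa and F.~Rossi. Un r\'esultat de consistance pour des SVM fonctionnels par interpolation spline. \emph{C. R. Math. Acad. Sci. Paris}, 343, 2006. arXiv:0705.0210.

\bibitem{WI} T.~Wakayama and M.~Imaizumi. Fast convergence on perfect classification for functional data. arXiv:2104.02978, 2021.

\bibitem{WD} G.~Wynne and A.~B. Duncan. A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.}, 23, 2022.

\end{thebibliography}

\end{document}
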